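# How Far Can LIME Stray from Integrated Gradients?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear model, the LIME coefficient of a superpixel equals the sum of the integrated gradients of its pixels. Garreau and Mardaoui (2021) proved this identity and observed that it survives approximately in neural networks, with an accuracy that decreases with depth. We determine how large the discrepancy can be. We consider ReLU networks of any width whose weight matrices have spectral norm at most one, so that integrated gradients stay bounded. With $d$ superpixels, the worst-case $\ell_1$ distance between the two explanations is of order $1$ for one hidden layer, $d^{1/8+o(1)}$ for every depth from two to $o(\log d)$, and $d^{1/4-o(1)}$ for depths much larger than $\log d$. The lower bounds are attained by networks of polynomial width and apply to every linear combination of gradients. The main step of the upper bound is a dimension-free regularity estimate for the ReLU on the discrete cube.

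## 1. Introduction

Two families of methods are commonly used to explain a prediction on an image. The first hides parts of the image and records how the output reacts. The second differentiates the output with respect to the pixels. LIME (Ribeiro et al., 2016) belongs to the first family, and integrated gradients (Sundararajan et al., 2017) to the second.

Garreau and Mardaoui (2021) found a bridge between the two. They computed the large-sample limit of LIME for linear models. Applying this formula to a linearization of a general model, they obtained integrated gradients summed over superpixels. In their experiments, the top five superpixels of the two methods have Jaccard index $0.99$ for a network with one hidden layer, and $0.35$ for InceptionV3.

This suggests that the bridge could become a theorem for sufficiently regular networks, perhaps with a better way of averaging gradients. We examine the standard class of regular networks, those in which every layer is a contraction. Does LIME at least stay within a bounded distance of the gradients of such a network? If not, what is the role of depth?

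**Contributions.** With $d$ the number of superpixels and $L$ the number of hidden layers, we prove that:

- for $L=1$, the worst-case distance between the two explanations is **of constant order**;
- **two hidden layers suffice** to make it of order $d^{1/8}$;
- **the exponent stays at $1/8$ as long as $L=o(\log d)$**, whatever the width;
- once $L/\log d\to\infty$ **the exponent is $1/4$**, the largest that any Lipschitz model can reach;
- **no other average of gradients does better**. In our examples the gradient attributions always sum to zero, while the LIME coefficients sum to the orders above.

**Related work.** The closest result is Proposition 4 of Garreau and Mardaoui (2021), which treats linear models. Later links between LIME and gradients replace the binary masks by continuous perturbations (Agarwal et al., 2021; Gaudel et al., 2022; Tan et al., 2023). With Gaussian perturbations the limit explanation is exactly an average of gradients, so the divergence studied here is due to the masks. Lin et al. (2023) prove robustness bounds for removal-based explanations of Lipschitz models, and Krishna et al. (2022) measure disagreement between methods empirically.

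Two of our upper bounds come from classical facts. The case $L=1$ uses the convex Poincaré inequality (Boucheron et al., 2013, Chapter 3). Fluctuations of order $d^{1/4}$ for Lipschitz functions on the cube are familiar from the example showing that Talagrand's inequality needs convexity (Ledoux and Talagrand, 1991, Chapter 1). These facts do not say what a network with contractive layers can do at a given depth. To our knowledge, the exponent $1/8$ and the transition at logarithmic depth are new.

Our regularity estimate is a discrete counterpart of a theorem of Bourdaud and Meyer (1991) and Oswald (1992): taking absolute values preserves the Sobolev space $H^s(\mathbb R^n)$ for $0<s<3/2$. Tracking conditional mean displacements along a coupling is in the spirit of Marton (1996). Computing a sawtooth by repeated folding is a standard device (Telgarsky, 2016).

**Organization of the paper.** Section 2 fixes the setting and Section 3 states the results. Section 4 describes the extremal networks. Complete proofs are in the supplementary material.

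## 2. LIME, Gradients, and Normalized Networks

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $C_\nu$ may depend on the bandwidth $\nu$. We write $t_+=\max(t,0)$, applied coordinatewise to vectors.

### 2.1. The Limit Explanation

Fix an image $\xi\in[0,1]^D$, a replacement image $\bar\xi$, and a partition of the pixels into superpixels $J_1,\dots,J_d$ with $d\ge2$. Any replacement is allowed, including the default mean replacement. For a mask $z\in\{0,1\}^d$, the image $x(z)$ equals $\xi$ on $J_j$ if $z_j=1$, and $\bar\xi$ otherwise. Masks are uniformly distributed unless we say otherwise, and $|z|=\sum_jz_j$.

LIME gives the mask $z$ the weight $\psi(1-|z|/d)$, where
$$\psi(t)=\exp\Big(-\frac{(1-\sqrt{1-t})^2}{2\nu^2}\Big).$$
As the number of samples grows, the unregularized coefficients converge to the vector $\beta^f\in\mathbb R^d$ which, together with an intercept $\beta_0$, minimizes
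$$\mathbb E\big[\psi(1-|z|/d)\,(f(x(z))-\beta_0-\beta^\top z)^2\big]$$
(Garreau and Mardaoui, 2021, Theorem 1). We allow $\nu=\infty$, meaning $\psi=1$. In that case
$$\beta^f_j=2\,\mathbb E[(2z_j-1)f(x(z))].\tag{1}$$

### 2.2. Averaged Gradients

A vector $g\in\mathbb R^D$ produces the superpixel attributions
$$B(g)_j=\sum_{u\in J_j}(\xi_u-\bar\xi_u)\,g_u .$$
Summed integrated gradients are
$$\beta^{\mathrm{IG}}=B\Big(\int_0^1\nabla f\big(\bar\xi+t(\xi-\bar\xi)\big)\,dt\Big).$$
Gradients are computed by backpropagation, with the derivative of the ReLU at zero set to zero. For linear $f$, we have $\beta^f=\beta^{\mathrm{IG}}$.

The image enters our bounds only through the *contrasts*
$$\kappa_j=\Big(\frac dD\sum_{u\in J_j}(\xi_u-\bar\xi_u)^2\Big)^{1/2}.$$
Let $\kappa_{\min}$ and $\kappa_{\max}$ be the smallest and the largest of them. We assume $\kappa_{\min}>0$. For superpixels of equal size, $\kappa_j$ is the root mean square of $\xi-\bar\xi$ on $J_j$.

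### 2.3. Normalized Networks

**Definition 1 (Normalized network).** A normalized network with $L$ hidden layers is a function $G(x)=v^\top h_L(x)+b$, where
$$h_0(x)=x,\qquad h_\ell=(W_\ell h_{\ell-1}+b_\ell)_+,\qquad \|W_\ell\|_{\mathrm{op}}\le1,\qquad \|v\|_2\le1 .$$
Widths and biases are arbitrary. We denote by $\mathcal N_L$ the set of models $f(x)=G(x/\sqrt D)$ on $\mathbb R^D$ with $G$ of this form.

Such constraints are imposed in Parseval networks and by spectral normalization (Cissé et al., 2017; Miyato et al., 2018). Any feedforward ReLU network can be normalized by dividing it by the product of the norms of its layers. The factor $1/\sqrt D$ makes the output vary by at most one over all images.

For $f\in\mathcal N_L$ we have $\|\nabla f\|_2\le D^{-1/2}$. The Cauchy–Schwarz inequality then gives, at every depth,
$$\|\beta^{\mathrm{IG}}\|_1\le\kappa_{\max}.\tag{2}$$
The quantity we study is
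$$\Delta_L=\sup_{f\in\mathcal N_L}\|\beta^f-\beta^{\mathrm{IG}}\|_1 .$$

## 3. Main Results

### 3.1. Three Exponents

**Theorem 1 (Distance between LIME and integrated gradients).** *Fix $\nu\in(0,\infty]$. Consider any sequence of images and segmentations such that $d\to\infty$ and the contrasts stay between two positive constants. Let $L=L(d)$. Then*
$$\Delta_L=\begin{cases}\Theta(1)&\text{if }L=1,\\ d^{1/8+o(1)}&\text{if }L\ge2\text{ and }L/\log d\to0,\\ d^{1/4-o(1)}&\text{if }L/\log d\to\infty .\end{cases}$$
*If $L\ge(\log d)^2$, then $\Delta_L=\Theta(d^{1/4})$.*

The theorem includes the default bandwidth $\nu=0.25$. It follows from Eq. (2) and the two quantitative statements below.

### 3.2. Upper Bound

**Theorem 2 (Size of the limit explanation).** *For every $f\in\mathcal N_L$,*
$$\|\beta^f\|_1\le\sqrt d\,\|\beta^f\|_2\le C_\nu\,\kappa_{\max}\min\Big\{d^{1/4},\ d^{1/8}e^{C\sqrt{L\log d}}\Big\}.$$
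*If $L=1$, the minimum can be replaced by $1$.*

The bound with exponent $1/8$ is the difficult one. It requires a notion of regularity that passes through contractions and through the ReLU with no dependence on the width.

Let $\mu$ be a product measure on $\{0,1\}^d$. A *resampling operator* is the Markov operator that independently redraws each coordinate $j$ from its marginal with some probability $\eta_j\in[0,1]$. Its powers are again resampling operators.

**Proposition 1 (The ReLU under resampling).** *There are absolute constants $K\in\mathbb N$ and $C_1\ge1$ with the following property. For every resampling operator $T$, every $y:\{0,1\}^d\to\mathbb R$, and every positive multiple $M$ of $K$,*
$$\|(I-T)y_+\|\le C_1M^{-3/4}\|(I-T^M)y_+\|+C_1M^2\|(I-T)y\|,$$
*where the norms are those of $L^2(\mu)$.*

Iterating this inequality shows that, under resampling at rate $\eta$, the conditional mean of a hidden layer moves by at most about $\eta^{3/4}\sqrt d$. LIME measures the response to a tilt of the masks of size $\eta=d^{-1/2}$ per coordinate. The exponent comes from $(d^{-1/2})^{3/4}\sqrt d=d^{1/8}$.

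### 3.3. Lower Bound

Set $m_1=1$ and, for $L\ge2$,
$$m_L=\max\Big\{d^{1/8},\ d^{1/4}e^{-C_2(\log d)^2/L}\Big\},$$
where $C_2$ is a sufficiently large absolute constant.

**Theorem 3 (LIME can credit a direction that the model ignores).** *Let $d\ge d_0(\nu)$ and $L\ge1$. For every image, replacement and segmentation as above, there is $f\in\mathcal N_L$ of width at most $3d^3$ whose first weight matrix annihilates $\xi-\bar\xi$, and such that*
$$\sum_{j=1}^d\beta_j^f\ge c\,\kappa_{\min}\,m_L .$$

**Other gradient methods.** This model satisfies $f(x+t(\xi-\bar\xi))=f(x)$ for all $x$ and $t$. Let $g$ be any linear combination of its gradients, taken at any points. Then $\sum_jB(g)_j=\langle g,\xi-\bar\xi\rangle=0$, and therefore
$$\|\beta^f-B(g)\|_1\ge c\,\kappa_{\min}\,m_L .$$
Changing the integration path, adding noise, or rescaling the result cannot close the gap, even if these choices depend on $f$.

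## 4. The Extremal Networks

We describe the examples as functions of the mask. Lemma 1 in the supplementary material turns them into functions of the image.

### 4.1. A Hidden Counter

Let $s=2\lfloor\sqrt d/4\rfloor$ and $R=d^3$. Draw $R$ independent uniform subsets $I_1,\dots,I_R$ of $\{1,\dots,d\}$ of size $s$, and define
$$t_i(z)=\sum_{j\in I_i}z_j-\frac sd\sum_{j=1}^dz_j+\frac14 .\tag{3}$$
These features do not change when a constant is added to all coordinates of $z$. On a binary mask, however, the first sum is an integer. All the $t_i$ then have the same fractional part, which carries information on the number of visible superpixels.

This information can be read with a hat function or with a sawtooth:
$$\Lambda(t)=\big(\tfrac12-|t|\big)_+,\qquad \tau(t)=\tfrac12-\operatorname{dist}(t,\mathbb Z).$$
Let $k(n)$ be the integer such that $k(n)-sn/d+\frac14\in[-\frac12,\frac12)$, and put $\Theta(z)=\tau(\frac14-s|z|/d)$. For every binary mask,
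$$\tau(t_i(z))=\Theta(z),\qquad \Lambda(t_i(z))=\Theta(z)\,\mathbf 1\Big\{\sum_{j\in I_i}z_j=k(|z|)\Big\}.\tag{4}$$
Let $\hat p(z)$ be the proportion of indices $i$ for which this indicator equals one. For typical masks it is of order $s^{-1/2}$, that is, of order $d^{-1/4}$.

### 4.2. Three Ways to Read the Counter

The normalization allows a gain of order $\sqrt{d/s}$, or $d^{1/4}$, in front of an average over $i$.

**One hidden layer.** Averaging the hats gives $\sqrt{d/s}\,\Theta\hat p$, which is of order $1$.

**Two hidden layers.** A second layer can approximate a Euclidean norm. The root mean square of the hats gives $\sqrt{d/s}\,\Theta\hat p^{1/2}$, which is of order $d^{1/8}$.

**Many hidden layers.** Averaging the sawteeth gives $\sqrt{d/s}\,\Theta$, which is of order $d^{1/4}$. The sawtooth takes $O(\log d)$ folds. A normalized ReLU network cannot compute a fold $t\mapsto|t|$ without loss (Anil et al., 2019), but it can do so with loss $e^{-3/m}$ in $2m$ layers.

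## 5. Conclusion

We determined the worst-case exponent of the distance between LIME and integrated gradients for normalized ReLU networks, on both sides of logarithmic depth. A bound independent of the number of superpixels holds with one hidden layer and fails with two, however the gradients are averaged.

These results are asymptotic and concern the worst case. Our constants are not meant for $d\approx60$, and the extremal networks are designed rather than trained. We leave open the exponent when $L$ is proportional to $\log d$, and the exact order of the factor $d^{o(1)}$ at fixed depth.

---

# Supplementary Material

## Organization of the supplementary material

Section A removes the image and the bandwidth from the problem and proves the two elementary bounds of Theorem 2. Section B proves Proposition 1, and Section C deduces the bound with exponent $1/8$. Section D proves Theorem 3. Three independent lemmas used along the way are proved in Section E.

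## A. Reduction to the masks

For $G:\{0,1\}^d\to\mathbb R$, let $\beta_\nu(G)$ be the slope of its weighted affine fit at bandwidth $\nu$, and let $\operatorname{sd}(G)$ be its standard deviation. By Eq. (1) and Bessel's inequality,
$$\|\beta_\infty(G)\|_2\le2\operatorname{sd}(G).\tag{5}$$

**Lemma 1 (From images to masks).**

*(i) If $f\in\mathcal N_L$, then $z\mapsto(\sqrt d/\kappa_{\max})f(x(z))$ is computed by a normalized network on $\mathbb R^d$ with $L$ hidden layers.*

*(ii) If $G$ is a normalized network on $\mathbb R^d$ with $L$ hidden layers, there is $f\in\mathcal N_L$ with the same hidden widths such that $f(x(z))=(\kappa_{\min}/\sqrt d)\,G(z)$. If the first matrix of $G$ annihilates $\mathbf 1=(1,\dots,1)^\top$, that of $f$ annihilates $\xi-\bar\xi$.*

*Proof.* Let $U$ be the $D\times d$ matrix whose $j$th column is $(\xi-\bar\xi)/\sqrt D$ on $J_j$ and zero elsewhere. Then $x(z)/\sqrt D=\bar\xi/\sqrt D+Uz$. The columns are orthogonal, with norms $\kappa_j/\sqrt d$. Hence $\|U\|_{\mathrm{op}}=\kappa_{\max}/\sqrt d$, and the pseudo-inverse satisfies $U^+U=I$ and $\|U^+\|_{\mathrm{op}}=\sqrt d/\kappa_{\min}$.

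Multiplying a ReLU network by a positive number amounts to multiplying its first matrix and all its biases by that number. This gives (i). It also gives (ii), with
$$f(x)=\frac{\kappa_{\min}}{\sqrt d}\,G\Big(U^+\frac{x-\bar\xi}{\sqrt D}\Big),$$
since $U^+(\xi-\bar\xi)/\sqrt D=\mathbf 1$. ∎

**Lemma 2 (Variance bounds).** *If $G$ is $1$-Lipschitz for the Euclidean norm, then $\operatorname{sd}(G)\le d^{1/4}/2$. If $G$ is a normalized network with one hidden layer, then $\operatorname{sd}(G)\le1$.*

*Proof.* Write $z^j$ for $z$ with its $j$th coordinate flipped. The Poincaré inequality on the cube reads
$$\operatorname{Var}H\le\tfrac14\sum_j\mathbb E\big(H(z)-H(z^j)\big)^2=\tfrac12\sum_j\mathbb E\big(H(z)-H(z^j)\big)_+^2 .\tag{6}$$

Let $r=d^{1/4}$ and $H(z)=\min_{z'}\{G(z')+\|z-z'\|_1/(2r)\}$, the minimum being over masks. For two masks, $\|z-z'\|_2\le r/2+\|z-z'\|_1/(2r)$. Thus $0\le G-H\le r/2$. A flip changes $H$ by at most $1/(2r)$, so
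$$\operatorname{sd}(G)\le \frac r4+\frac{\sqrt d}{4r}=\frac{d^{1/4}}2.$$

If $H$ is convex and $a$-Lipschitz, then $(H(z)-H(z^j))_+$ is at most the absolute value of the $j$th coordinate of a subgradient at $z$. Eq. (6) gives $\operatorname{sd}(H)\le a/\sqrt2$. A network with one hidden layer is a difference of two convex functions with Lipschitz constants $\|v_+\|_2$ and $\|(-v)_+\|_2$. These constants sum to at most $\sqrt2$. ∎

**Lemma 3 (Effect of the bandwidth).** *For every $G$,*
$$\|\beta_\nu(G)-\beta_\infty(G)\|_2\le C_\nu\,d^{-1/2}\operatorname{sd}(G).$$

*Proof.* Put $w=\psi(1-|z|/d)/\psi(1/2)$, so that $w\ge e^{-1/(2\nu^2)}$. The function $\psi$ is bounded and differentiable at $1/2$. Hence $|w-1|\le C_\nu\big||z|/d-1/2\big|$, and $\|w-1\|_{L^4}\le C_\nu d^{-1/2}$.

Let $\varrho$ be the residual of the unweighted affine fit, and let $e$ be the weighted fit minus the unweighted one. The normal equations give $\mathbb E[w(\varrho-e)e]=0$ and $\mathbb E[\varrho e]=0$. Therefore
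$$\mathbb E[we^2]=\mathbb E[(w-1)\varrho e]\le\|w-1\|_{L^4}\operatorname{sd}(G)\,\|e\|_{L^4}.$$
Since $e$ is affine in independent signs, $\|e\|_{L^4}\le3^{1/4}\|e\|_{L^2}$. It follows that $\|e\|_{L^2}\le C_\nu d^{-1/2}\operatorname{sd}(G)$. The slope of $e$ has norm at most $2\|e\|_{L^2}$. ∎

By Lemmas 2 and 3, every normalized network satisfies
$$\|\beta_\nu(G)-\beta_\infty(G)\|_2\le C_\nu d^{-1/4}.\tag{7}$$
Together with Lemmas 1 and 2 and Eq. (5), this proves the bound $d^{1/4}$ and the case $L=1$ in Theorem 2.

## B. Study of the ReLU under resampling

We prove Proposition 1. The idea is to compare the values of $y$ under repeated resampling with a centered random walk. Set
$$\delta=\|(I-T)y\|,\qquad e_n=(T^n-I)y_+ .$$

### B.1. Comparison with a random walk

Let $p_j$ be the mean of the $j$th coordinate under $\mu$. Take $\omega$ uniform on the torus $(\mathbb R/\mathbb Z)^d$, put $z_j=\mathbf 1\{\omega_j\in[0,p_j)\}$, and view $y$ as a function of $\omega$. Let $\zeta$ have independent coordinates, with $\zeta_j$ uniform with probability $\eta_j$ and zero otherwise. Then $Ty(\omega)=\mathbb E_\zeta\, y(\omega+\zeta)$. This operator is self-adjoint, with spectrum in $[0,1]$.

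Let $\zeta^1,\zeta^2,\dots$ be independent copies of $\zeta$, and write $\nabla_iy(\omega)=y(\omega+\zeta^i)-y(\omega)$. A character $\chi$ is an eigenfunction of $T$ with eigenvalue $\lambda_\chi=\mathbb E\chi(\zeta)$, and $\mathbb E|\chi(\zeta)-1|^2=2(1-\lambda_\chi)$. By Parseval's identity, for $i\ne j$,
$$\mathbb E(\nabla_j\nabla_iy)^2=4\sum_\chi(1-\lambda_\chi)^2|\hat y(\chi)|^2=4\delta^2 .$$
Telescoping twice gives
$$y(\omega+\zeta^1+\dots+\zeta^n)-y(\omega)-\sum_{i\le n}\nabla_iy(\omega)=\sum_{j<i\le n}\nabla_j\nabla_iy(\omega+\zeta^1+\dots+\zeta^{j-1}).$$
The right-hand side has $L^2$ norm at most $n(n-1)\delta$.

Now put $a_i=\nabla_iy(\omega)-(T-I)y(\omega)$. Given $\omega$, these variables are i.i.d. and centered. Define
$$r_n(\omega)=\mathbb E\big[(y(\omega)+a_1+\dots+a_n)_+\,\big|\,\omega\big]-y(\omega)_+ .$$
Centering adds at most $n\delta$ to the error above, and the ReLU is $1$-Lipschitz. Hence
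$$\|r_n-e_n\|\le n^2\delta .\tag{8}$$

Write $S_n=a_1+\dots+a_n$. If $y(\omega)\le0$, then $r_n=\mathbb E[(S_n-|y|)_+\mid\omega]$. If $y(\omega)>0$, then $r_n=\mathbb E[(-S_n-|y|)_+\mid\omega]$, because $S_n$ is centered. In both cases Lemma 4, applied to sums over blocks of length $n$, gives
$$r_{kn}\ge c_0\sqrt k\,r_n\ge0\qquad\text{for all integers }k,n\ge1.\tag{9}$$

### B.2. Proof of Proposition 1

Choose an integer $K\ge2$ with $c_0\sqrt K\ge2$, and write $M=KN$. By Eq. (9), we have $r_M-r_N\ge r_N\ge c_0\sqrt N\,r_1$ pointwise. Thus
$$c_0\sqrt N\,\|r_1\|^2\le\langle r_1,r_M-r_N\rangle .$$
We replace each $r_n$ on the right by $e_n$, using Eq. (8). Since $e_M-e_N=\sum_{N\le j<M}T^je_1$ has norm at most $M(\|r_1\|+\delta)$, we obtain
$$c_0\sqrt N\,\|r_1\|^2\le\langle e_1,e_M-e_N\rangle+2M^2\delta\|r_1\|+M\delta(\|r_1\|+\delta).\tag{10}$$

For $\lambda\in[0,1]$ we have $N(1-\lambda)\lambda^N\le1-\lambda^N$, and therefore
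$$(1-\lambda)(\lambda^N-\lambda^M)\le\frac{(1-\lambda^N)(1-\lambda^{M-N})}N\le\frac{(1-\lambda^M)^2}N .$$
By the spectral theorem, $\langle e_1,e_M-e_N\rangle\le\|e_M\|^2/N$. Solving the quadratic inequality (10) yields
$$\|r_1\|\le CN^{-3/4}\|e_M\|+CM^2\delta .$$
The proposition follows from $\|e_1\|\le\|r_1\|+\delta$ and $N=M/K$. ∎

## C. Study of the hidden layers

Let $G$ be a normalized network on $\mathbb R^d$ with hidden layers $h_1,\dots,h_L$. By Lemma 1 and Eq. (7), the proof of Theorem 2 is complete once we show that
$$\|\beta_\infty(G)\|_2\le C\,d^{1/8}e^{C\sqrt{L\log d}}.\tag{11}$$
If $L>\log d$, this follows from the bound $d^{1/4}$. We therefore assume $L\le\log d$.

Let $M$ be the smallest multiple of $K$ that is at least $(2C_1)^4e^{\sqrt{(\log d)/L}}$, and set
$$\gamma=\frac34-\frac{\log(2C_1)}{\log M}\in\Big[\frac12,\frac34\Big),\qquad A=2C_1M^2 .$$
The numbers $\log M$ and $\sqrt{(\log d)/L}$ agree up to absolute constant factors. Hence
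$$A^Ld^{(1-\gamma)/2}\le d^{1/8}e^{C\sqrt{L\log d}} .\tag{12}$$

### C.1. Response to resampling

Let $T$ be a resampling operator with rates $\eta_j$. For a vector-valued function $h$, let $\|h\|^2=\mathbb E_\mu\|h\|_2^2$ and
$$[h]^2=\sum_{i\ge0}M^{-2\gamma i}\big\|(I-T^{M^i})h\big\|^2 .$$
This sum is finite. It is additive over the coordinates of $h$, and $[Wh+b]\le[h]$ whenever $\|W\|_{\mathrm{op}}\le1$.

Let $y$ be scalar. Denote by $a_i$ and $b_i$ the square roots of the $i$th terms of $[y]^2$ and $[y_+]^2$. Proposition 1, applied to $T^{M^i}$, gives
$$b_i\le C_1M^{\gamma-3/4}\,b_{i+1}+C_1M^2a_i=\tfrac12b_{i+1}+\tfrac A2a_i .$$
Taking $\ell_2$ norms in $i$ shows that $[y_+]\le A[y]$. Consequently $[h_\ell]\le A^\ell[h_0]$, whatever the widths.

For the input layer $h_0(z)=z$, we have $\|(I-T^n)z_j\|\le\min(1,n\eta_j)$. For $\eta>0$,
$$\sum_{i\ge0}M^{-2\gamma i}\min(1,M^i\eta)^2=\eta^{2\gamma}\sum_{i\ge0}\min\big\{(M^i\eta)^{-2\gamma},(M^i\eta)^{2-2\gamma}\big\}\le C\eta^{2\gamma}.$$
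Indeed, the last sum splits into two geometric series with terms at most one and ratios at most $M^{-1/2}$. We conclude that
$$\|(I-T)h_\ell\|\le[h_\ell]\le CA^\ell\Big(\sum_j\eta_j^{2\gamma}\Big)^{1/2}.\tag{13}$$

### C.2. Response to a tilt

Fix a unit vector $u\in\mathbb R^d$ and $|t|\le1/4$. Let $\mu$ be the uniform measure, and let $\mu'$ be the product measure with means $\frac12+tu_j$. We bound
$$\varphi(t)=\mathbb E_{\mu'}G-\mathbb E_\mu G .$$

Couple $X\sim\mu$ and $Y\sim\mu'$ monotonically in each coordinate, independently across coordinates. Then $\mathbb P(X_j\ne Y_j)=\epsilon_j:=|tu_j|$. Define
$$Qg(z)=\mathbb E[g(Y)\mid X=z],\qquad Q'g(z)=\mathbb E[g(X)\mid Y=z].$$
The operator $Q$ is a contraction from $L^2(\mu')$ to $L^2(\mu)$, and $Q'$ is its adjoint.

The products $T=QQ'$ and $T'=Q'Q$ are resampling operators for $\mu$ and $\mu'$. Indeed, each is a tensor product of stationary two-state kernels whose nontrivial eigenvalue is the squared correlation of $X_j$ and $Y_j$. If $a\le\frac12\le b$ are the two means of coordinate $j$, the rate is
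$$\eta_j=1-\frac{a(1-b)}{b(1-a)}=\frac{b-a}{b(1-a)}\le4\epsilon_j .$$
Thus $\sum_j\eta_j^2\le1$, and Hölder's inequality gives $\sum_j\eta_j^{2\gamma}\le d^{1-\gamma}$.

Let $y$ be a scalar function. By Jensen's inequality,
$$Q(y_+)\ge y_+-|Qy-y|,\qquad Q'(y_+)\ge y_+-|Q'y-y| .$$
Applying $Q$ to the second inequality and combining it with the first, we obtain the pointwise bounds
$$-|Qy-y|\ \le\ Q(y_+)-y_+\ \le\ (T-I)(y_+)+Q|Q'y-y| .\tag{14}$$

Set
$$V_\ell=\max\big\{\|Qh_\ell-h_\ell\|_{L^2(\mu)},\ \|Q'h_\ell-h_\ell\|_{L^2(\mu')}\big\}.$$
Given either endpoint of the coupling, coordinate $j$ changes with probability at most $4\epsilon_j$. Hence $V_0\le1$.

Apply Eq. (14), and its version with $Q$ and $Q'$ exchanged, to every coordinate of $W_\ell h_{\ell-1}+b_\ell$. Since $W_\ell$ is a contraction, Eq. (13) gives
$$V_\ell\le2V_{\ell-1}+CA^\ell d^{(1-\gamma)/2}.$$
As $A\ge4$, it follows that $V_L\le CA^Ld^{(1-\gamma)/2}$. Finally $\varphi(t)=v^\top\mathbb E_\mu[Qh_L-h_L]$, so Eq. (12) yields
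$$\sup_{|t|\le1/4}|\varphi(t)|\le C\,d^{1/8}e^{C\sqrt{L\log d}} .\tag{15}$$

### C.3. From tilts to the explanation

The density of $\mu'$ with respect to $\mu$ is $\prod_j(1+2tu_j(2z_j-1))$. Let $\hat G(S)=\mathbb E[G\prod_{j\in S}(2z_j-1)]$. Then $\varphi(t)=\sum_{k\ge1}\varphi_kt^k$, where
$$\varphi_k=2^k\sum_{|S|=k}\hat G(S)\prod_{j\in S}u_j .$$
In particular $\varphi_1=\langle u,\beta_\infty(G)\rangle$, which is Owen's (1975) formula for the Banzhaf value. By Cauchy–Schwarz, $|\varphi_k|\le2^k\operatorname{sd}(G)$.

Truncate $\varphi$ at degree $k_0=\lceil\log_2d\rceil$. On $[-\frac14,\frac14]$ this changes it by at most $2^{-k_0}\operatorname{sd}(G)\le1$. Bernstein's inequality states that a polynomial $P$ of degree at most $k_0$ satisfies $|P'(0)|\le(k_0/a)\sup_{[-a,a]}|P|$. Therefore
$$|\langle u,\beta_\infty(G)\rangle|\le4k_0\Big(1+\sup_{|t|\le1/4}|\varphi(t)|\Big).$$
The factor $k_0$ is absorbed by the exponential in Eq. (15). Taking the supremum over $u$ proves Eq. (11), and with it Theorem 2. ∎

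## D. Study of the extremal networks

We prove Theorem 3 with the notation of Section 4. Put $Z=(2|z|-d)/\sqrt d$. By Lemma 1(ii) and Eqs. (1) and (7), the model $f$ associated with a normalized network $G$ satisfies
$$\sum_j\beta_j^f\ge\kappa_{\min}\big(2\,\mathbb E[ZG]-C_\nu d^{-1/4}\big).$$
Since $m_L\ge1$, it is enough to construct, for large $d$, a normalized network whose first matrix annihilates $\mathbf 1$ and such that $\mathbb E[ZG]\ge c\,m_L$.

We may use fewer than $L$ layers. Indeed, replacing $G$ by $(G+b)_+-b$ with $b$ large adds a layer without changing the values on masks.

### D.1. The first layer

The linear part of $t_i$ in Eq. (3) is $a_i=\mathbf 1_{I_i}-(s/d)\mathbf 1$. It is orthogonal to $\mathbf 1$, it satisfies $\|a_i\|_2^2\le s$, and
$$\mathbb E[a_ia_i^\top]=\frac{s(d-s)}{d(d-1)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}d\Big)\preceq\frac sdI .$$
The expected squared Frobenius distance between $R^{-1}\sum_ia_ia_i^\top$ and its mean is at most $s^2/R=o((s/d)^2)$. With probability tending to one, this empirical matrix therefore has norm at most $2s/d$. On this event the map
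$$z\mapsto\big(\rho\,t_i(z)\big)_{i\le R},\qquad\rho=\sqrt{\frac d{2sR}},\tag{16}$$
is a contraction.

### D.2. One and two hidden layers

We have $\Lambda(t)=(t+\frac12)_+-2t_++(t-\frac12)_+$. Take three copies of the map (16), each divided by $\sqrt3$, with the corresponding biases. Combining the three neurons of each index with weights $(1,-2,1)/\sqrt6$ is a contraction, and it produces
$$h(z)=\frac\rho{\sqrt{18}}\big(\Lambda(t_i(z))\big)_{i\le R}.$$
By Eq. (4),
$$G_1:=\frac1{\sqrt R}\sum_ih_i=\frac16\sqrt{\frac ds}\,\Theta\hat p,\qquad\|h\|_2=\frac16\sqrt{\frac ds}\,\Theta\hat p^{1/2}.$$
The function $G_1$ is a normalized network with one hidden layer.

Let $\Gamma$ be an independent $R\times R$ matrix of standard Gaussian entries. With probability tending to one, $\|\Gamma\|_{\mathrm{op}}\le3\sqrt R$ (Davidson and Szarek, 2001). On this event
$$G_2:=\frac1{\sqrt R}\sum_i\Big(\frac{(\Gamma h)_i}{3\sqrt R}\Big)_+$$
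is a normalized network with two hidden layers. For fixed $h$, its mean over $\Gamma$ is $\|h\|_2/(3\sqrt{2\pi})$ and its variance is at most $\|h\|_2^2/R$.

Let $p(z)$ be the mean of $\hat p(z)$ over the random subsets. For each mask, $\mathbb E(\hat p-p)^2\le p/R$. When $p>0$ we have $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$, and when $p=0$ we have $\hat p=0$. Thus $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le1/R$.

We average these bounds over the masks and apply Markov's inequality. Since $d/(sR)\to0$, there is a choice of the subsets and of $\Gamma$ for which both norm bounds hold and
$$G_1=\frac16\sqrt{\frac ds}\,\Theta p+o(1),\qquad G_2=\frac1{18\sqrt{2\pi}}\sqrt{\frac ds}\,\Theta p^{1/2}+o(1),$$
where the errors are in $L^2$ over the masks. Lemma 5 now gives, for large $d$,
$$\mathbb E[ZG_1]\ge c\,\frac{\sqrt d}{s}\ge c,\qquad\mathbb E[ZG_2]\ge c\,\frac{\sqrt d}{s^{3/4}}\ge c\,d^{1/8}.$$

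### D.3. Many hidden layers

Let $r=\lceil\log_2(s+1)\rceil$, so that $|t_i(z)|\le2^r$ on masks. On $[-2^r,2^r]$, the function $\operatorname{dist}(\cdot,\mathbb Z)$ is the composition of $t\mapsto|t|$ with the folds $t\mapsto a-|t-a|$ for $a=2^{r-1},2^{r-2},\dots,\frac12$. Indeed, each fold preserves the distance to $\mathbb Z$, and the last one takes values in $[0,\frac12]$.

Suppose that $L\ge4(r+2)$, and put $m=\lfloor L/(2(r+2))\rfloor\ge2$. We implement each of the $r+2$ absolute values with Lemma 6, rescaling the biases by the factors accumulated so far. This turns $\rho\,t_i$ into $\vartheta\rho\,\tau(t_i)$ with at most $L$ layers of width two, where
$$\vartheta\ge e^{-3(r+2)/m}\ge e^{-12(r+2)^2/L}.$$
Run these networks in parallel on the coordinates of (16), and use output weights $R^{-1/2}$. By Eq. (4), the resulting normalized network equals $G_3=\vartheta\sqrt{d/(2s)}\,\Theta$ on masks. Lemma 5 gives
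$$\mathbb E[ZG_3]\ge c\,d^{1/4}e^{-C_2(\log d)^2/L}$$
when $C_2$ is large enough.

If $L<4(r+2)$, then $d^{1/4}e^{-C_2(\log d)^2/L}\le1$ for $C_2$ large enough, and the networks of Section D.2 suffice. All three networks have width at most $3R=3d^3$. This proves Theorem 3. ∎

## E. Technical results

### E.1. Probability computations

**Lemma 4 (Overshoot of a centered walk).** *There is an absolute constant $c_0>0$ with the following property. If $a_1,a_2,\dots$ are i.i.d., integrable and centered, then for all $n\ge1$ and $t\ge0$,*
$$\mathbb E(a_1+\dots+a_n-t)_+\ge c_0\sqrt n\ \mathbb E(a_1-t)_+ .$$

*Proof.* By Jensen's inequality, the left-hand side is at least $\mathbb E(a_1-t)_+$. We may therefore assume $n\ge128$. Let $p=\mathbb P(a_1>t)$. Then $p<1$, and we may assume $p>0$. Rescale so that $\mathbb E[a_1\mid a_1>t]=1$, and put $\theta=1-t\in(0,1]$. With this scaling, $\mathbb E(a_1-t)_+=p\theta$.

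Let $N$ be the number of indices $i\le n$ with $a_i>t$, and let $\lambda=np$. Conditioning on the indicators of these events, Jensen's inequality bounds the left-hand side from below by $\mathbb E(S-t)_+$, where
$$S=\frac{N-\lambda}{1-p}.$$

*Case $\lambda\ge64$.* The binomial variable $N$ has variance $V=\lambda(1-p)$ and fourth central moment at most $V+3V^2$. Hölder's inequality gives $\mathbb E|N-\lambda|\ge V/\sqrt{1+3V}$. Hence
$$\mathbb ES_+\ge\frac{\lambda}{2\sqrt{1+3\lambda}}\ge\frac{\sqrt\lambda}4 .$$
It follows that $\mathbb E(S-t)_+\ge\sqrt\lambda/4-1\ge\sqrt\lambda/8\ge\sqrt n\,p\theta/8$.

*Case $\lambda<64$.* Here $p\le1/2$, so for $1\le k\le66$,
$$\mathbb P(N=k)\ge(\lambda/k)^ke^{-2\lambda}\ge c\lambda^k .$$
Moreover $S\ge N-\lambda$ whenever $N\ge\lambda$. If $\lambda\le1/2$, the events $N=1$ and $N=2$ give
$$\mathbb E(S-t)_+\ge c\big(\lambda(\theta-\lambda)_++\lambda^2/2\big)\ge c\lambda\theta/2 .$$
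If $1/2<\lambda<64$, the event $N=66$ gives $\mathbb E(S-t)_+\ge c\,2^{-66}$, which is again at least a constant multiple of $\lambda\theta$. In both situations we conclude from $\lambda\theta\ge\sqrt n\,p\theta$. ∎

**Lemma 5 (Correlation with the counter).** *Let $p(z)$ be the probability that a uniform subset $I$ of size $s$ satisfies $\sum_{j\in I}z_j=k(|z|)$. For $\alpha\in\{0,\frac12,1\}$ and all large $d$,*
$$\mathbb E[Z\,\Theta\,p^\alpha]\ge c\,s^{-\alpha/2},$$
*with the convention $p^0=1$.*

*Proof.* Let $b_m$ be the probability mass function of the binomial law with parameters $m$ and $1/2$. If $|z|=n$, the hypergeometric formula reads
$$p(z)=\frac{b_s(k(n))\,b_{d-s}(n-k(n))}{b_d(n)} .\tag{17}$$
We have $sn/d=s/2+\lambda_dZ$ with $\lambda_d=s/(2\sqrt d)\to1/4$. Since $s$ is even, $\Theta=\tau(\frac14-\lambda_dZ)$. Also $|k(n)-s/2|\le\lambda_d|Z|+1$. By the de Moivre–Laplace theorem, $\sqrt s\,p\to\sqrt{2/\pi}$ uniformly on $\{|Z|\le H\}$, for each fixed $H$.

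To control the tails, put $n'=n-k(n)$. Then
$$n'-\frac{d-s}2=\Big(1-\frac sd\Big)\Big(n-\frac d2\Big)+\varepsilon_n,\qquad\varepsilon_n\in\Big(-\frac14,\frac34\Big].$$
As $s/d\le1/2$, each value of $n'$ comes from at most two values of $n$, and $Z^2\le C(1+(n'-\frac{d-s}2)^2/d)$. Using Eq. (17) and $\sqrt s\,b_s\le1$, we get
$$\mathbb E[Z^2\sqrt s\,p]\le C\sum_{n'}\Big(1+\frac{(n'-\frac{d-s}2)^2}{d}\Big)b_{d-s}(n')\le C .$$
Since $(\sqrt s\,p)^\alpha\le1+\sqrt s\,p$, the event $|Z|>H$ contributes at most $C/H$ in absolute value to $\mathbb E[Z\Theta(\sqrt s\,p)^\alpha]$.

Let $\mathcal Z$ be a standard Gaussian variable. The central limit theorem now gives
$$\mathbb E\big[Z\,\Theta\,(\sqrt s\,p)^\alpha\big]\longrightarrow\Big(\frac2\pi\Big)^{\alpha/2}\,\mathbb E\Big[\mathcal Z\,\tau\Big(\frac{1-\mathcal Z}4\Big)\Big].$$
The function $x\mapsto\tau((1-x)/4)$ has derivative $1/4$ on $(-1,1)$, and at least $-1/4$ almost everywhere. By Gaussian integration by parts, the last expectation is at least $\frac14(2\,\mathbb P(|\mathcal Z|<1)-1)$, which is positive. ∎

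### E.2. Folding with contractive layers

The last lemma uses the familiar fact that successive projections onto nearby lines rotate a vector with little loss of length.

**Lemma 6 (An almost isometric fold).** *Let $m\ge2$. On any bounded interval, the function $t\mapsto\cos^m(\frac\pi{2m})\,|t|$ is computed by a normalized network with $2m$ hidden layers of width two. Moreover $\cos^m(\frac\pi{2m})\ge e^{-3/m}$.*

*Proof.* Consider a closed half-plane of $\mathbb R^2$ whose boundary contains the origin. On a bounded set, the projection onto it takes one ReLU layer with an orthogonal weight matrix. To see this, use the inward normal and the boundary direction as coordinates. The ReLU acts on the normal coordinate. The other coordinate receives a large bias, which the next layer removes.

Start from the point $(t,0)$, and let $\phi=\pi/(2m)$. For $k=1,\dots,m$, project onto the half-plane of polar angles $[-k\phi,\pi-k\phi]$. These projections fix the positive horizontal half-axis. They turn the negative half-axis into the positive vertical one, multiplying lengths by $\cos^m\phi$.

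Next, for $k=1,\dots,m$, project onto the half-plane of polar angles $[k\phi,\pi+k\phi]$. These projections fix the positive vertical half-axis and bring the positive horizontal one onto it, with the same factor.

The final point is $(0,|t|\cos^m\phi)$, and we output its second coordinate. The numerical bound follows from $\cos\phi\ge e^{-\phi^2}$ on $[0,\pi/4]$. ∎
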